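\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\fm}{\mathfrak{m}}

\title{Independence of Thinned Linear Statistics with Finitely Valued Coefficients: Sharp Limits and a Parity Obstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask which distributions can be characterized by the independence of two linear forms in i.i.d.\ counts with finitely valued random thinning coefficients. Every unit of a count goes to at most one form, and some count must be able to enter both forms at once. If no unit is discarded, the answer consists of the Poisson law and the negative binomial laws of shape $1/l$, $l=1,2,\ldots$, for which the least number of summands is $2l$. If units may be discarded, a negative binomial law can be characterized exactly when its shape is a rational number with odd numerator. In this setting we also give a necessary and sufficient condition for all laws with a rational generating function. For example, a sum of $k$ independent geometric variables can be characterized if and only if $k$ is odd.
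\end{abstract}

\section{Introduction}

By the Darmois--Skitovich theorem, a variable that enters two independent linear forms in independent variables is Gaussian (see \cite{KLR}). Forms with random coefficients go back to Zinger and Linnik \cite{ZL}, and the case of mutually independent coefficients was studied by Chistyakov and G\"otze \cite{CG}. Dependent coefficients give characterizations of the hyperbolic secant, two-point and exponential laws \cite{K1,K2,KV}. For counts, multiplication is replaced by thinning, and the classical result is the characterization of the Poisson law by binomial splitting \cite{M}. Klebanov \cite{K3} used thinned forms in two variables to characterize the geometric and Poisson laws, and expressed the hope that other discrete laws could be treated in the same way.

Here we study how far this method reaches. We allow any number of i.i.d.\ summands and any dependence among the coefficients. As in \cite{K3}, each unit goes to at most one form, and some summand can enter both forms. The forms of \cite{K3} have three further features: no unit is discarded, the coefficients take finitely many values, and different summands have independent coefficients. Theorem \ref{th1} shows that with all three features the two laws of \cite{K3} are the only possible ones. Dropping the third feature adds exactly the convolution roots of the geometric law.

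The main results, Theorems \ref{th2} and \ref{th3}, keep only the second feature. They decide which laws can be characterized among those with a rational generating function and among the negative binomial laws. The answer depends on parity. The negative binomial shapes $1$, $3$ and $3/2$ are possible, while $2$, $2/3$ and $\sqrt2$ are impossible for any number of summands. We know of no earlier criterion of this kind.

\section{Main results}

Let $X_1,\ldots,X_n$ be independent copies of a non-negative integer-valued variable $X$ with probability generating function $\cP$. The law concentrated at zero is always excluded. A \emph{scheme} is a random vector $(A_1,B_1,\ldots,A_n,B_n)$, independent of the $X_j$, such that $A_j,B_j\geq0$, $A_j+B_j\leq1$ and
\begin{equation}\label{split}
\p(A_jB_j>0)>0\quad\text{for some } j.
\end{equation}
Given all these variables, each of the $X_j$ units of the $j$th count is independently assigned to $L_1$ with probability $A_j$, assigned to $L_2$ with probability $B_j$, and discarded otherwise. The \emph{forms} $L_1$ and $L_2$ are the resulting totals. The scheme is \emph{finite} if it takes finitely many values, and \emph{lossless} if $A_j+B_j=1$ for all $j$. The joint generating functions (2.2) and (2.7) of \cite{K3} belong to the finite lossless schemes with $(A_1,A_2)=(1-p,\varepsilon)$ and $(A_1,A_2)=(1-p,1-q)$, where $\varepsilon$ is Bernoulli with parameter $p$.

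Condition (\ref{split}) corresponds to the hypothesis of the Darmois--Skitovich theorem, and our negative results depend on it. Without it the forms are conditionally independent given the coefficients, and identical distribution of two forms can be disguised as independence. It suffices to let one coin both select the form used as $L_1$ and decide whether $L_2$ is a fresh summand or zero.

Put $f(s)=\cP(1+s)$. For $s,t\in[-1,0]$ we have
\[
F(s,t):=\E(1+s)^{L_1}(1+t)^{L_2}=\E\prod_{j=1}^n f(A_js+B_jt),
\]
so the forms are independent if and only if
\begin{equation}\label{ind}
F(s,t)=F(s,0)F(0,t).
\end{equation}
Thinning $X$ with probability $\theta\in(0,1]$ replaces $f(s)$ by $f(\theta s)$. Two laws are of the same \emph{type} if one is a thinning of the other. The Poisson laws form one type. So do the negative binomial laws of a given \emph{shape} $r>0$,
\[
f(s)=(1-\beta s)^{-r},\qquad \beta>0,
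\]
and $r=1$ gives the geometric laws. A scheme \emph{characterizes} a law if its forms are independent for the laws of that type and for no others.

The first lemma reduces characterization to independence. Its tail estimate is a classical device (see \cite{B}), and recursions for derivatives are also used in \cite{KV,K3}.

\begin{lem}\label{unique}
Suppose that $\cP$ has radius of convergence greater than one. If the forms of a scheme are independent for this law, then the scheme characterizes it.
\end{lem}
\begin{proof}
All laws of this type have generating functions analytic beyond the unit disc. For them (\ref{ind}) is equivalent to the same identity near the origin, which is preserved when $f(s)$ is replaced by $f(\theta s)$, $\theta>0$. So the forms are independent for the whole type.

Suppose that they are also independent for the law of $Y$, and put $T(x)=\p(Y>x)$. Choose $j$ and $\delta>0$ with $\eta=\p(A_j\geq\delta,B_j\geq\delta)>0$. By the law of large numbers and independence, for large $x$,
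\[
\frac\eta2\,T(x)\leq\p\Bigl(L_1>\frac{\delta x}2,\ L_2>\frac{\delta x}2\Bigr)\leq n^2\,T\Bigl(\frac{\delta x}{2n}\Bigr)^2.
\]
Put $C=2n^2/\eta$ and take a large $x_0$ with $CT(x_0)\leq1/2$. Iteration gives $CT\bigl((2n/\delta)^kx_0\bigr)\leq2^{-2^k}$, so $Y$ has all moments.

Thus the formal series $\sum\mu_ks^k$, where $\mu_k=\E\binom Yk$, satisfies (\ref{ind}). Compare the coefficients of $s^{k-1}t$ for $k\geq2$. They involve only $\mu_1,\ldots,\mu_k$, and $\mu_k$ occurs only on the left, with the factor $k\sum_j\E A_j^{k-1}B_j>0$. Hence $\mu_1$ determines the series, which must be that of $f(\theta s)$ with $\theta=\E Y/\E X$. Consequently $\E(1+s)^Y=f(\theta s)$ for small $s>0$, and $Y$ has the type of $X$.
\end{proof}

We begin with lossless schemes. The beta coefficient and the differential equation in the next proof are adapted from Lukacs' characterization of the gamma law \cite{L}. The main point is part (iii).

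\begin{thm}\label{th1}
\begin{enumerate}
\item[\rm(i)] Every Poisson or negative binomial law is characterized by a lossless scheme. The scheme can be taken finite for the Poisson law, and finite with $n=2l$ for the shape $1/l$, $l=1,2,\ldots$
\item[\rm(ii)] If the forms of a lossless scheme are independent, then $X$ is Poisson or negative binomial.
\item[\rm(iii)] If the scheme in {\rm(ii)} is finite and $X$ is not Poisson, then the shape is $1/l$ for an integer $l$, and $n\geq2l$. If moreover $A_1,\ldots,A_n$ are independent, then $X$ is geometric.
\end{enumerate}
\end{thm}
\begin{proof}
(i) By Lemma \ref{unique} it is enough to obtain independence. For the Poisson law take $n=1$ and $A_1=1/2$. For a negative binomial law and a lossless scheme, the substitution $x=1-\beta s$, $y=1-\beta t$ turns $F$ into
\[
G(x,y)=\E\prod_{j=1}^n(A_jx+B_jy)^{-r}.
\]
If $n=1$ and $A_1$ has the beta law with parameters $(r/2,r/2)$, the beta integral gives $G=(xy)^{-r/2}$. For $r=1/l$ we repeat each summand of Klebanov's scheme $l$ times. Take $A_1=\dots=A_l=1/2$ and $A_{l+1}=\dots=A_{2l}=\varepsilon$, where $\varepsilon$ is Bernoulli with parameter $1/2$. Then $G=(x+y)^{-1}(x^{-1}+y^{-1})=(xy)^{-1}$.

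(ii) Put $\sigma=\sum_jA_j$ and $\kappa=\sum_j\E A_jB_j>0$. The function $\lambda=f'/f$ is positive on $(-1,0)$. At $t=s\in(-1,0)$ we have $F=f^n$ and
\[
F_s=f^n\lambda\,\E\sigma,\quad F_t=f^n\lambda\,\E(n-\sigma),\quad
F_{st}=f^n\bigl(\kappa\lambda'+\lambda^2\,\E[\sigma(n-\sigma)]\bigr).
\]
Equation (\ref{ind}) implies $FF_{st}=F_sF_t$, that is, $\kappa\lambda'=\lambda^2\operatorname{Var}\sigma$. If $\operatorname{Var}\sigma=0$, then $\lambda$ is constant and $X$ is Poisson. Otherwise $\lambda=r/(\rho-s)$ with $r=\kappa/\operatorname{Var}\sigma$ and $\rho\geq0$. Since $f(0-)=1$, we get $\rho>0$ and $f(s)=(1-s/\rho)^{-r}$.

(iii) By analytic continuation, $G(x,y)=G(x,1)G(1,y)$ for all $x,y>0$. As $G$ is homogeneous of degree $-rn$, Euler's relation gives
\[
x\frac{d}{dx}\log G(x,1)+y\frac{d}{dy}\log G(1,y)=-rn.
\]
Both terms must be constant, so $G=x^{-r\nu'}y^{-r\nu}$ with $\nu+\nu'=n$. Let $N$ be the number of indices $j$ with $A_j=0$. Letting $y\to0$ in $G(1,y)$ shows that $\nu$ is the largest value of $N$. Multiplying by $y^{r\nu}$, we obtain
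\begin{equation}\label{edge}
1=\sum_{i=0}^{\nu}y^{ri}G_i(y),\qquad
G_i(y)=\E\Bigl[\mathbf 1_{\{N=\nu-i\}}\prod_{j:\,A_j>0}(A_j+B_jy)^{-r}\Bigr].
\end{equation}
The scheme is finite, so the $G_i$ are analytic at zero. Also $G_0(0)=1$ and $G_0'(0)\leq0$.

If $G_0'(0)=0$, then all $A_j$ belong to $\{0,1\}$ on the event $\{N=\nu\}$. This event then has probability $G_0(0)=1$, contrary to (\ref{split}). Therefore $1-G_0(y)\sim Cy$ as $y\downarrow0$, with $C>0$. In particular, $N$ is not constant. If $\nu-l$ is its second largest value, (\ref{edge}) gives $1-G_0(y)\sim G_l(0)y^{rl}$ with $G_l(0)>0$. Thus $r=1/l$ and $\nu\geq l$. By symmetry $\nu'\geq1/r=l$, whence $n\geq2l$.

If the $A_j$ are independent, $N$ is a sum of independent indicators. Its values are then consecutive integers, and $l=1$.
\end{proof}

We now allow units to be discarded. Our construction rests on three lemmas. A \emph{monomial} is a finite, possibly empty, product $\prod_jf(a_js+b_jt)$ with $a_j,b_j\geq0$. It is \emph{mixed} if $a_jb_j>0$ for some $j$. A \emph{positive combination} is a non-empty finite sum with positive coefficients. Let $\cA$ be the real algebra of functions of one variable generated by $1$ and the functions $f_a(s)=f(as)$, $a>0$.

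\begin{lem}\label{complete}
Let $\cP$ have radius of convergence greater than one. Suppose that, near the origin, a positive combination $M(s,t)$ of mixed monomials is a finite sum of products $\varphi(s)\chi(t)$ with $\varphi,\chi\in\cA$. Then a finite scheme characterizes the law of $X$.
\end{lem}
\begin{proof}
Write $M=\sum_{i,j=1}^Kc_{ij}\varphi_i(s)\varphi_j(t)$, where each $\varphi_i$ is a product of functions $f_a$. For $C>\max|c_{ij}|$,
\[
M(s,t)+\sum_{i,j}(C-c_{ij})\varphi_i(s)\varphi_j(t)=C\sum_i\varphi_i(s)\sum_j\varphi_j(t).
\]
Every monomial equals $1$ at the origin. After division by $CK^2$, the left side is therefore a convex combination of monomials, and some mixed monomial has positive weight. Replace $(s,t)$ by $(\delta s,\delta t)$ with $\delta>0$ so small that all sums $a_j+b_j$ are at most one. Add factors $f(0)=1$ to give all monomials the same length $n$. The left side is now the function $F$ of a finite scheme, and it factorizes. Lemma \ref{unique} applies.
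\end{proof}

The next lemma is in the spirit of the theorem of Einsiedler and Tuncel \cite{ET} on ideals containing a polynomial with positive coefficients. We prove it directly from Bernstein's representation of positive polynomials (see \cite{H}). The set $[0,\infty]$ is regarded as a closed arc of the Riemann sphere $\widehat\C$.

\begin{lem}\label{positive}
Let $g_1,\ldots,g_m$ be complex rational functions. Suppose that for each $s\in\widehat\C$ some $g_i(s)$ lies outside $[0,\infty]$. Then $Q(g_1,\ldots,g_m)\equiv0$ for a non-zero polynomial $Q$ with non-negative coefficients.
\end{lem}
\begin{proof}
We may assume that no $g_i$ is identically $-1$. Put $h_i=g_i/(1+g_i)$. The image of $\widehat\C$ under $(h_1,\ldots,h_m)$ is Zariski closed in $\widehat\C^m$. Its intersection $V$ with $\C^m$ is thus the common zero set of finitely many polynomials $q_j$. By hypothesis $V$ does not meet $[0,1]^m$. So the real polynomial $q=\sum q_j\bar q_j$, where the bar conjugates coefficients, vanishes on $V$ and is strictly positive on $[0,1]^m$. For large $N$ write
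\[
q(x)=\sum_{\alpha\in\{0,\ldots,N\}^m}c_\alpha\prod_{i=1}^m\binom N{\alpha_i}x_i^{\alpha_i}(1-x_i)^{N-\alpha_i}.
\]
In this basis $x_i^k$ has the coefficients $\binom{\alpha_i}k/\binom Nk$. Hence $c_\alpha=q(\alpha/N)+O(1/N)$ uniformly in $\alpha$, and all $c_\alpha$ are positive when $N$ is large. Substitute $x_i=h_i$ and multiply by $\prod_i(1+g_i)^N$.
\end{proof}

\begin{lem}\label{algebra}
Let $\cP$ be rational. Put $g=1$ if $f(\infty)=\infty$, and $g=f-f(\infty)$ otherwise. Let $R$ be a real rational function such that each of its finite poles is a pole of some $f_a$. Then $g^NR\in\cA$ for all large $N$.
\end{lem}
\begin{proof}
The commutative algebra used here can be found in \cite{AM}. Let $K$ bound the degrees of the numerator and denominator of $f$. Choose a finite set $S\subset(0,\infty)$ with $1\in S$ and $|S|>2K$, such that each finite pole of $R$ is a pole of some $f_a$, $a\in S$. Let $\Omega$ be the complement in $\widehat\C$ of the poles of these $f_a$. Let $\cO$ be the ring of complex rational functions without poles in $\Omega$, and put $\cB=\C[f_a:a\in S]\subset\cO$.

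A generic linear combination $h$ of the $f_a$, $a\in S$, has a pole at every point outside $\Omega$. Then $\cO$ is the integral closure of $\C[h]$ in $\C(s)$, and is a finitely generated $\C[h]$-module. Hence $\cO/\cB$ is a finitely generated $\cB$-module. Denote its annihilator by $J$.

Let $\fm=(f_a-c_a:a\in S)$ be a maximal ideal of $\cB$ with $g\notin\fm$, and consider the common zeros in $\Omega$ of the functions $f_a-c_a$. The point $\infty$ is not one of them, because either $\infty\notin\Omega$ or $c_1\neq f(\infty)$. If there were two such zeros $s\neq s'$, the rational function $a\mapsto f(as)-f(as')$ would vanish on $S$. If there were a common multiple zero $s$, the function $a\mapsto f'(as)$ would vanish on $S$. Both functions have numerators of degree at most $2K$, and neither is identically zero, since $f'(0)=\E X>0$. So there is at most one common zero, and it is simple for some $a$.

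It follows that $\fm\cO$ is either $\cO$ or the ideal of a point of $\Omega$. In both cases $\cO=\C+\fm\cO$, so $\cO/\cB=\fm(\cO/\cB)$. Nakayama's lemma gives $J\not\subset\fm$. Thus $g$ lies in every maximal ideal containing $J$, and by the Nullstellensatz a power of $g$ lies in $J$.

For large $N$ we have $g^NR\in\cO$, because $g(\infty)=0$ when $\infty\in\Omega$. Increasing $N$, we get $g^NR\in\cB$. Taking real parts of the coefficients gives $g^NR\in\cA$.
\end{proof}

\begin{thm}\label{th2}
Every law with finite support is characterized by a finite scheme with $n=2$.

Let $\cP$ be rational and not a polynomial, with $\cP(z)\sim cz^d$ as $z\to\infty$, where $c\neq0$ and $d\in\Z$. The law is characterized by a finite scheme if and only if the following three conditions hold:
\begin{enumerate}
\item[\rm(a)] either $d$ is odd, or $d=0$ and $c<0$;
\item[\rm(b)] $\cP(z)<0$ for some real $z>1$;
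\item[\rm(c)] either $\cP(z)<0$ for some real $z<1$, or some non-empty finite product $\prod_i\cP(1-\theta_i+\theta_iz)$ with $\theta_i\in(0,1]$ has no pole in $(-\infty,1)$.
\end{enumerate}
If one of them fails, no finite scheme has independent forms for this law.
\end{thm}
\begin{proof}
Let $f$ be a polynomial of degree $K$. Its coefficients $\E\binom Xk$, $0\leq k\leq K$, are all positive. By the Vandermonde determinant, the $f_a$ span the polynomials of degree at most $K$. Hence $f(s+t)$ is a linear combination of products $f_a(s)f_b(t)$, and the proof of Lemma \ref{complete} gives a scheme with $n=2$.

From now on $f$ is rational and not a polynomial. It satisfies $f(s)\sim cs^d$. Since $\cP$ is bounded in the unit disc, its radius of convergence exceeds one.

\emph{Sufficiency.} Put $\psi=f$ if $f$ takes a negative value on the negative half-axis. Otherwise let $\psi=\prod_if_{\theta_i}$, with the $\theta_i$ from (c). By (b) and (c), in either case
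\begin{equation}\label{sign}
\text{$f$ takes a negative value on each half-axis containing a pole of $\psi$.}
\end{equation}
We shall cancel the poles of $\psi(s+t)$ by positive combinations of monomials.

Fix a pole $\xi\in\C$ of $\psi$ and consider the rational functions
\begin{equation}\label{family}
f(as),\quad f\bigl(a(\xi-s)\bigr)\quad(a>0),\qquad \frac{f(s)}{f(\xi-s)}.
\end{equation}
At each $s\in\widehat\C$ one of them takes a value outside $[0,\infty]$. There are three cases.
\begin{enumerate}
\item The point $s$ is finite, and one of $s$, $\xi-s$ is a non-real number $w$. Then $f(aw)=1+aw\,\E X+O(a^2)$ is not real for small $a$.
\item Both $s$ and $\xi-s$ are real. Then $\xi$ is real and non-zero, and one of the two numbers, say $w$, has the sign of $\xi$. By (\ref{sign}), $f(aw)<0$ for some $a>0$.
\item The point is $s=\infty$. If $d$ is odd, the ratio in (\ref{family}) equals $-1$ there. Otherwise $f(\infty)=c<0$ by (a).
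\end{enumerate}
By compactness of $\widehat\C$, finitely many of the functions (\ref{family}) already have this property. Apply Lemma \ref{positive} to them, write $t$ in place of $\xi-s$, and multiply by a power of $f(t)$. We obtain a positive combination $Q_\xi(s,t)$ of non-mixed monomials with $Q_\xi(s,\xi-s)\equiv0$.

Write $Q_\xi=R_\xi(s,t)/\bigl(D_\xi(s)D_\xi(t)\bigr)$, where $R_\xi$ is a real polynomial and $D_\xi$ is a product of denominators of functions $f_a$. Then $s+t-\xi$ divides $R_\xi$. If $e_\xi$ denotes the order of the pole $\xi$, it follows that
\[
M_0(s,t):=\psi(s+t)\prod_\xi Q_\xi(s,t)^{e_\xi}=\frac{R(s,t)}{D(s)D(t)},
\]
where $R$ is a real polynomial and $D=\prod_\xi D_\xi^{e_\xi}$.

By (a), $f(\infty)$ is infinite, zero or negative. So the function $g$ of Lemma \ref{algebra} is $1$, $f$ or $f+|c|$. Consequently $M=g(s)^Ng(t)^NM_0$ is a positive combination of mixed monomials. Apply Lemma \ref{algebra} to the functions $s^i/D(s)$, $0\leq i\leq\deg R$. For large $N$ it shows that $M$ satisfies the hypothesis of Lemma \ref{complete}, which provides the scheme.

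\emph{Necessity.} Suppose that the forms of a finite scheme are independent. Then (\ref{ind}) is an identity between rational functions. Among the values of the pairs $(A_j,B_j)$ choose $(a,b)$ with $ab>0$ that is farthest from the origin on its own ray. Use $x=as+bt$ and $s$ as coordinates. If $\omega$ runs over the values of the scheme, with probabilities $p_\omega>0$, then
\[
F=\sum_\omega p_\omega U_\omega(x)W_\omega(x,s).
\]
Here $U_\omega$ collects the factors whose pair lies on the chosen ray, so it is a product of functions $f(\theta x)$ with $0<\theta\leq1$. Some $U_{\omega_0}$ contains $f(x)$ itself. The product $W_\omega$ collects the other non-constant factors. They have the form $f(\gamma s+\gamma'x)$ with real $\gamma,\gamma'$ and $\gamma\neq0$.

Call a real $\xi\neq0$ \emph{admissible} if some $U_\omega$ has a pole at $\xi$ and no $U_\omega$ takes a negative value between $0$ and $\xi$. Let $e$ be the highest order of these poles. Multiply (\ref{ind}) by $|x-\xi|^e$ and let $x\to\xi$ from the side of the origin. For all but finitely many $s$ the right side tends to zero, because $t=(x-as)/b$ depends on $s$. Therefore
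\begin{equation}\label{residue}
\sum_\omega u_\omega W_\omega(\xi,s)\equiv0,\qquad u_\omega\geq0,\quad\sum_\omega u_\omega>0.
\end{equation}
For $s$ between $0$ and $\xi/a$, both $s$ and $t=(\xi-as)/b$ have the sign of $\xi$. If $f$ were non-negative on the half-axis containing $\xi$, all $W_\omega(\xi,s)$ would be positive for all but finitely many such $s$, contrary to (\ref{residue}). So $f$ takes a negative value on every half-axis that contains an admissible point.

The Taylor coefficients of $f$ at zero are non-negative. By Pringsheim's theorem its radius of convergence $\rho$ is a pole, and $f\geq1$ on $[0,\rho)$. Hence $\rho$ is admissible, which proves (b). If (c) failed, $f$ would be non-negative on the negative half-axis and $U_{\omega_0}$ would have a pole there. That pole would be admissible, which is impossible. This proves (c).

Suppose finally that (a) fails. Then $d$ is even, and either $d\neq0$ or $c>0$. In both cases there is a ray from the origin in $\C$ on which $cs^d>0$. As $s\to\infty$ along it, every factor $f(\gamma s+\gamma'\xi)$ is asymptotic to the positive number $\gamma^dcs^d$. So all $W_\omega(\xi,s)$ eventually have positive real part, again contrary to (\ref{residue}).
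\end{proof}

None of the three conditions can be omitted. The generating functions
\[
\frac{z^3}{2-z},\qquad \frac z{(2-z)^2},\qquad \frac9{(2-z)(4-z^2)^2}
\]
violate only (a), only (b) and only (c), respectively.

The simplest instance of the construction is the Bernoulli law. Let $(A_1,B_1,A_2,B_2)$ take the values $(\frac12,\frac12,0,0)$, $(\frac12,0,0,\frac12)$ and $(0,0,0,0)$ with probabilities $\frac14$, $\frac14$ and $\frac12$. For affine $f$ we get $4F=(1+f(s/2))(1+f(t/2))$, so these forms are independent if and only if $X\leq1$ almost surely. The cancellation of a pole can be seen for $f(s)=(1-s)^{-3}$. With $x=1-s$ and $y=1-t$,
\[
f\Bigl(\frac{s+t}2\Bigr)\bigl(f(s)+f(t)\bigr)^3=\frac{8(x^2-xy+y^2)^3}{x^9y^9}.
\]

We turn to negative binomial laws of arbitrary real shape.

\begin{thm}\label{th3}
The negative binomial law of shape $r$ is characterized by a finite scheme if and only if $r=k/l$ with coprime positive integers $k,l$ and $k$ odd. Every such scheme has $n\geq2l$. For all other $r$, no finite scheme has independent forms.
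\end{thm}
\begin{proof}
Let $r=k/l$ with $k$ odd. The generating function $\cP(z)^l=(1+\beta-\beta z)^{-k}$ satisfies (a)--(c). Take a scheme for it from Theorem \ref{th2}, and replace every summand by $l$ summands with the same pair of coefficients. For the shape $r$ the new scheme has the same function $F$, and Lemma \ref{unique} applies.

Conversely, let a finite scheme have independent forms. List the distinct non-zero values of the pairs $(A_j,B_j)$, $(A_j,0)$, $(0,B_j)$ as $(a_i,b_i)$, $1\leq i\leq m$. Choose $\tau>0$ such that the positive numbers $\gamma_i=\beta(a_i+\tau b_i)$ are distinct, and put $(s,t)=(w,\tau w)$. Each side of (\ref{ind}) becomes a positive combination of functions
\[
\Pi_e(w)=\prod_{i=1}^m(1-\gamma_iw)^{-e_i},\qquad e_i\in\{0,r,2r,\ldots\}.
\]
On the left, $\sum_i e_i\leq rn$ in every term. By (\ref{split}) we may assume $a_1b_1>0$. Then $e_1=0$ in every term on the right, while some term $\Pi_{e^*}$ on the left has $e^*_1>0$.

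Analytic continuation around $1/\gamma_i$ multiplies $\Pi_e$ by $\exp(-2\pi\sqrt{-1}\,e_i)$. Common eigenvectors with different systems of eigenvalues are linearly independent. So the identity remains true if we keep only the terms with $e-e^*\in\Z^m$. Its left side is still positive at $w=0$, and hence some term $\Pi_{e'}$ remains on the right. Now $e_1^*=e^*_1-e'_1$ is a positive element of $r\Z\cap\Z$. Thus $r$ is rational, say $r=k/l$ in lowest terms, and $r\Z\cap\Z=k\Z$.

Divide the remaining identity by $\Pi_{e'}$. Every term becomes a positive multiple of the $k$th power of a real rational function. Some term on the left has a pole at $1/\gamma_1$, and no term on the right has one. For even $k$ all terms are non-negative on the real axis, so the pole cannot cancel. Therefore $k$ is odd.

Cancellation also requires two distinct exponent vectors among the remaining terms with the largest $e_1$. They have $e_1\geq k$ and differ by at least $k$ in another coordinate. For one of them, then, $2k\leq\sum_ie_i\leq rn$, which gives $n\geq2l$.
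\end{proof}

\begin{cor}\label{cor1}
A finite scheme characterizes
\begin{enumerate}
\item[\rm(i)] the sum of $k$ independent geometric variables with arbitrary positive means if and only if $k$ is odd;
\item[\rm(ii)] a geometric variable shifted by an integer $h\geq0$ if and only if $h$ is even or $h=1$;
\item[\rm(iii)] a finite mixture of geometric laws and the unit mass at zero if and only if the last component has weight zero.
\end{enumerate}
\end{cor}
\begin{proof}
There are no poles in $(-\infty,1)$, so (c) holds. In (i), $d=-k$ and $c$ has the sign $(-1)^k$. In (ii), $d=h-1$ and $c<0$. In (iii), $d=-1$ and $c<0$ if the weight is zero, while $d=0$ and $c>0$ otherwise. Thus (a) holds exactly in the stated cases. In each of them $c<0$, which gives (b).
\end{proof}

The results also apply to the ordinary forms used in \cite{KV} for the exponential law.

\begin{cor}\label{cor2}
Let $Z_j$ be independent copies of a positive variable $Z$. Consider the forms $\sum_jA_jZ_j$ and $\sum_jB_jZ_j$, where the coefficients are non-negative, finitely valued, independent of the $Z_j$ and satisfy {\rm(\ref{split})}. Among positive variables, the independence of some such pair characterizes, up to scale,
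\begin{enumerate}
\item[\rm(i)] a gamma law if and only if its shape is rational with odd numerator;
\item[\rm(ii)] a law with rational Laplace transform if and only if its density is asymptotic at zero to $Cx^h$, where $C>0$ and $h\geq0$ is even.
\end{enumerate}
\end{cor}
\begin{proof}
Rescale the coefficients so that $A_j+B_j\leq1$. Independence is equivalent to (\ref{ind}) with $f(s)=\E e^{sZ}$. This is the function $f$ of a Poisson variable with random mean $Z$, and thinning that variable corresponds to rescaling $Z$. So (i) follows from Theorem \ref{th3}.

In (ii) the density is an exponential polynomial, and is therefore asymptotic at zero to $Cx^h$ for some $C>0$ and some integer $h\geq0$. Then $f(s)\sim Ch!\,(-s)^{-h-1}$. Condition (a) holds exactly for even $h$, and in that case (b) holds too. Condition (c) holds because $f$ is bounded on the negative half-axis. Theorem \ref{th2} completes the proof.
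\end{proof}

\section{Conclusions}

For finite lossless schemes with independent coefficients, the list of laws in \cite{K3} cannot be extended, however many summands are used. Dependent coefficients add the convolution roots of the geometric law. Discarding units adds many more laws, including all those with finite support, but even the sum of two independent geometric variables stays out of reach of finite schemes. Two questions are left open. We have no criterion for finite schemes beyond the rational and negative binomial cases. We also do not know the least number of summands for the shape $k/l$ with odd $k\geq3$; the lower bound $2l$ is shown to be attained only for $k=1$.

\end{document}
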